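# Neutrality Overfits Less than Risk: A Sharp Generalization Neutrality Bound for Neutralized ERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that is neutral on its training samples need not be neutral on unseen ones. For neutralized empirical risk minimization (NERM), the known bound on this gap is of order $\sqrt{d/n}$, where $d$ is the complexity of the class and $n$ is the sample size. This is also the rate at which the risk overfits. We ask whether neutrality really overfits as much as the risk, and show that it does not when the class is well specified. For convex NERM over mixtures of binary classifiers, with neutralization parameter below one, the worst-case gap is of order
$$n^{-1/2}+(d/n)^{3/4}+\sqrt{Ad/n},$$
up to a logarithm in the first term. Here $A$ is the approximation error of the class. The upper bound needs no held-out samples, no margin condition and no rule for breaking ties, and each term is attained. The rate $\sqrt{d/n}$ returns, even for $A=0$, if convexity is dropped or if the viewpoint is a noisy attribute instead of a hypothesis.

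**Keywords:** neutrality, fairness, empirical risk minimization, generalization bound, Gibbs measure

## 1 Introduction

In the NERM framework of Fukuchi & Sakuma [8], a learner receives labeled samples and a *viewpoint hypothesis* $g$. It selects a *target hypothesis* $f$ by minimizing the empirical risk plus a penalty on the empirical correlation between $f$ and $g$. We call the difference between this correlation and its population value the *neutrality gap*. Fukuchi & Sakuma bound the gap by a Rademacher complexity, exactly as one bounds the gap of the risk.

The two quantities differ in one respect that this bound does not use. The risk involves the labels, whereas neutrality compares two functions of the input. An empirical risk minimizer overfits largely by following label noise, and it is not clear that this should disturb a quantity in which no label appears. We therefore ask: *how much does NERM overfit its neutrality term?* The question arises in the following two situations.

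**Application 1 (Training without a validation set)** An employer fits a hiring rule that must be uncorrelated with a predicted sensitive attribute, and uses all its records for training. For a tolerance $t$, uniform convergence asks for about $d/t^2$ records. We show that, for a well-specified class, about $d/t^{4/3}+1/t^2$ suffice for the same algorithm.

**Application 2 (Auditing on the training samples)** A classifier has been fitted by ordinary ERM, and an auditor has only the training samples. The training error may be optimistic by $\sqrt{d/n}$. We show that, for a well-specified class, the measured correlation with any fixed viewpoint is accurate to about $(d/n)^{3/4}+n^{-1/2}$.

**Our Contribution.** We give three results. First, we prove a uniform bound on the neutrality gap in terms of how nearly a hypothesis minimizes a cost-sensitive empirical risk. For a minimizer, the complexity term is the geometric mean of $d/n$ and the usual excess risk bound (in Section 5.1).

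Second, we deduce the rate in the abstract for every NERM solution, and extend it to VC classes and to several viewpoints (in Sections 5.2 and 5.3). To our knowledge, this is the first rate faster than $\sqrt{d/n}$ for single-sample fair ERM over a general class without a margin condition.

Third, we prove a matching lower bound for every value of $A$. We also show that the rate fails without convexity, without a viewpoint that is a function of the input, or without the restriction on the neutralization parameter (in Section 6).

## 2 Related Works

Fukuchi & Sakuma [8] control neutrality by uniform convergence. Agarwal et al. [1] and Donini et al. [6] do the same for other fairness constraints. The program we study is of the type solved in [1], a linear program over mixtures of classifiers. These analyses give order $\sqrt{d/n}$ whether or not the class is well specified.

Woodworth et al. [17] and Cotter et al. [5] remove the dependence on $d$ by enforcing the constraints on a second, independent sample. Their guarantees concern different algorithms, and our lower bounds do not apply to them. The single-sample baseline in [5] is bounded by uniform convergence. For neutrality, our results determine how much a second sample can actually gain.

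Laakom et al. [10] and Zamani et al. [18] bound fairness gaps by the information that the output carries about the training inputs. Bastian et al. [2] give PAC-Bayesian bounds. Such results leave an information term to be evaluated, and the general estimate of that term by the log-cardinality of the class returns $\sqrt{d/n}$. Nakkiran & Bansal [14] observe experimentally that the distribution of predictions can generalize even when the error does not, and prove a version of this for nearest neighbors.

Localization [3, 12, 16] gives faster rates under a margin condition, which forces the learned classifier to be close to a fixed Bayes classifier. Without that condition, the two may disagree on half of the inputs, and localization gives no improvement.

Our proof draws on several known ideas. Bayes-optimal fair classifiers are threshold rules [13]. The cancellation we use is analogous to Neyman orthogonality [7]. Adding one sample to a Gibbs measure and controlling the disagreement of its replicas comes from the cavity method [15]. Deriving tail bounds from integration by parts follows Stein's method for concentration [4].

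## 3 Neutralized Empirical Risk Minimization

Let $(x_i,y_i)$, $i=1,\dots,n$, with $n\ge2$, be i.i.d. samples from a distribution $P$ on $X\times\{-1,1\}$. We write $Pu$ and $P_nu$ for the population and empirical means of $u$, and $P[u\mid x]$ for the conditional mean. Let $r(x)=P[y\mid x]$. All functions are measurable.

Let $\mathcal H$ be a finite class of functions $X\to\{-1,1\}$, and let $\mathcal F$ be its convex hull. An element of $\mathcal F$ is the mean prediction of a randomized classifier. For a viewpoint hypothesis $g:X\to[-1,1]$, put
$$R_n(f)=1-P_n(yf),\qquad C(f,g)=|P(gf)|,\qquad C_n(f,g)=|P_n(gf)|.$$
For binary $g$, the quantity $C$ is the $+1/{-1}$ neutrality risk of [8] for the randomized classifier.

The relaxed neutrality risk of [8] is $C_\psi(f,g)=\max_\pm P\psi(\pm gf)$, with empirical version $C_{n,\psi}$. Take the hinge function both as the loss and as $\psi$, as in the neutral SVM. On $\mathcal F$, the empirical risk is then $R_n$, and $C_\psi=1+C$ and $C_{n,\psi}=1+C_n$. Convex NERM thus becomes
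$$\min_{f\in\mathcal F}\ R_n(f)+\eta\,C_n(f,g).\tag{1}$$
A *$\zeta$-minimizer* is an $f\in\mathcal F$ whose objective is within $\zeta$ of the minimum. This notion covers optimization error and regularizers with values in $[0,\zeta]$.

Unless stated otherwise, $0\le\eta<1$. The letter $K$ denotes a positive constant that depends only on $\eta$ and may change from line to line.

### 3.1 The uniform convergence bound

The following result is our point of comparison. Here $\mathcal R_n$ denotes Rademacher complexity.

**Theorem 1** (Fukuchi & Sakuma [8]). *If $\psi$ is $L_\psi$-Lipschitz with values in $[0,c]$, then with probability at least $1-\delta$, for all $f\in\mathcal F$,*
$$C_\psi(f,g)\le C_{n,\psi}(f,g)+2L_\psi\mathcal R_n(g\mathcal F)+c\sqrt{\ln(2/\delta)/(2n)}.$$

In our setting, only the values of $\psi$ on $[-1,1]$ matter. The complexity term is of order $\sqrt{\ln|\mathcal H|/n}$ in the worst case.

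## 4 Generalization Regret and Empirical Regret

### 4.1 Regret with respect to a threshold

A *threshold* is a function $\tau:X\to[-\eta,\eta]$. Among all classifiers, $P((y-\tau)h)$ is maximized by the Bayes classifier $\operatorname{sgn}(r-\tau)$.

**Definition 1** (regret and approximation error). The generalization regret and the empirical regret of $f$ are
$$\mathcal E_\tau(f)=P|r-\tau|-P((r-\tau)f),\qquad \mathcal E_{n,\tau}(f)=\max_{h\in\mathcal H}P_n((y-\tau)h)-P_n((y-\tau)f).$$
Let $A_\tau=\inf_{h\in\mathcal H}\mathcal E_\tau(h)$. The *approximation error* is $A=\sup_{|\mu|\le\eta}A_{\mu g}$. The class is *well specified* if $A=0$.

Fix numbers $\ell\ge\ln(2n)$ and $d\ge\ln|\mathcal H|+\ell$, and write $\varepsilon=\sqrt{d/n}$.

**Definition 2** (regret level). A number $\rho\ge\max(A_\tau,\varepsilon^2)$ is a *regret level* for $\tau$ if
$$P\big(|r-\tau|<\varepsilon^2/\rho\big)\le\rho^2/\varepsilon^2.$$

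The displayed condition is vacuous when $\rho\ge\varepsilon$. Hence $A_\tau+\varepsilon$ is a regret level for every distribution. Smaller levels are available under a margin condition.

### 4.2 Empirical regret of NERM

Convexity enters through the following standard duality statement. Let $\hat\mu$ minimize $G_n(\mu)=\max_{h\in\mathcal H}P_n((y-\mu g)h)$ over $[-\eta,\eta]$.

**Proposition 1.** *Every $\zeta$-minimizer $\hat f$ of (1) satisfies $\mathcal E_{n,\hat\mu g}(\hat f)\le\zeta$. If $|\hat\mu|<\eta$, every exact minimizer satisfies $C_n(\hat f,g)=0$.*

## 5 Generalization Neutrality Risk Bound

We first give a bound for all hypotheses and then apply it to the solutions of (1). Proofs are in the appendices.

### 5.1 Uniform bound in terms of empirical regret

**Theorem 2.** *Fix a viewpoint hypothesis $g$, a threshold $\tau$ and a regret level $\rho$ for $\tau$. With probability at least $1-e^{-2\ell}$, every $f\in\mathcal F$ satisfies*
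$$|(P_n-P)(gf)|\le K\left(\sqrt{\frac\ell n}+\sqrt{\big(\rho+\mathcal E_{n,\tau}(f)\big)\Big(\frac dn+\mathcal E_{n,\tau}(f)\Big)}\right).$$

The following heuristic explains the bound. Where $r=\tau$, the weight $y-\tau$ is uncorrelated with every function of $x$. The fluctuations that the learner exploits there are therefore uncorrelated with those of $P_n(gf)$. Where $r$ is far from $\tau$, the two are correlated, but leaving the Bayes classifier costs regret. The learner can afford this on a set of mass about $\rho$, on which it can overfit by $\sqrt{\rho d/n}$.

Zero correlation alone says little about a maximizer over exponentially many hypotheses. The proof replaces it with an exact identity for a Gibbs measure.

### 5.2 Bound for the NERM optimal hypothesis

In this subsection, $\delta\in(0,1)$, $\ell=\ln(2n/\delta)$ and $d=\ln|\mathcal H|+\ell$.

**Theorem 3.** *Let $\rho$ be a regret level for every $\mu g$ with $|\mu|\le\eta$. With probability at least $1-\delta$, for all $\zeta\ge0$, every $\zeta$-minimizer $\hat f$ of (1) satisfies*
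$$|C(\hat f,g)-C_n(\hat f,g)|\le K\Big(\sqrt{\ell/n}+\sqrt{(\rho+\zeta)(d/n+\zeta)}\Big).$$
*In particular, for every distribution, with probability at least $1-\delta$, every $(d/n)$-minimizer satisfies*
$$|C(\hat f,g)-C_n(\hat f,g)|\le K\left(\sqrt{\frac\ell n}+\Big(\frac dn\Big)^{3/4}+\sqrt{\frac{Ad}n}\right).\tag{2}$$

The last two terms of (2) are of smaller order than $\sqrt{d/n}$ whenever $A\to0$ and $d/n\to0$, however slowly. The case $\eta=0$ is Application 2.

The theorem also improves on localization. Suppose that $A=0$, $d\le n$, and $P(|r-\mu g|<t)\le bt^\alpha$ for all $t>0$ and $|\mu|\le\eta$, where $b\ge1$. Then $b(d/n)^{(1+\alpha)/(2+\alpha)}$ is a regret level, so the complexity term is of order $(d/n)^{(3+2\alpha)/(4+2\alpha)}$. Localization alone gives $(d/n)^{(1+\alpha)/(2+\alpha)}$. For $\alpha=1$, the exponents are $5/6$ and $2/3$.

Although $\eta<1$, the penalty can enforce exact empirical neutrality. Let
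$$G(\mu)=P|r-\mu g|,\qquad \kappa=\min\{G(\eta),G(-\eta)\}-\min_{|\mu|\le\eta}G(\mu).$$
For binary $g$, we have $\kappa>0$ exactly when all medians of $r(x)g(x)$ lie in $(-\eta,\eta)$.

**Corollary 1.** *Suppose that $\kappa>A+6\sqrt{d/n}$. With probability at least $1-2\delta$, the minimizers of (1) are exactly the minimizers of $R_n$ over $\mathcal F$ subject to $C_n(f,g)=0$. For each of them, $C(\hat f,g)$ is at most the right side of (2).*

### 5.3 VC classes and several viewpoints

**Corollary 2.**

*(i) Let $\mathcal H$ be a possibly infinite class of VC dimension $d_{\rm VC}\ge1$, under the usual measurability conventions. Put $\ell=\ln(2n/\delta)$ and $d=d_{\rm VC}\ln(2n)+\ell$. Then (2) holds for all $(d/n)$-minimizers with probability at least $1-2\delta$.*

*(ii) Let $\mathcal H$ be finite and $g_1,\dots,g_J:X\to[-1,1]$. Replace the penalty in (1) by $\max_{\mu\in M}\sum_j\mu_jP_n(g_jf)$, where $M$ is a nonempty compact convex subset of $\{\|\mu\|_1\le\eta\}$ that may depend on the samples. Put*
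$$\ell=J\ln(2n)+\ln(1/\delta),\qquad d=\ln|\mathcal H|+\ell,\qquad A=\sup_{\|\mu\|_1\le\eta}A_{\sum_j\mu_jg_j}.$$
*With probability at least $1-\delta$, for every $(d/n)$-minimizer, $\max_j|(P_n-P)(g_j\hat f)|$ is at most the right side of (2).*

As an example of (i), let $g$ be binary and let the labels follow a logistic model in $(x,g(x))$. The halfspaces in $(x,g(x))$ are then well specified, whatever the law of $x$.

In (ii), the choice $g_1=g$, $g_2=1$ and $M=\{t(1,-P_ng):|t|\le\eta/2\}$ penalizes the empirical covariance of $f$ and $g$. For binary $g$, this is a demographic parity penalty.

## 6 Lower Bounds

In this section, $n\to\infty$, and $k=k_n$ is any sequence of integers with $k\to\infty$ and $k/n\to0$. "With high probability" means with probability tending to one.

### 6.1 Sharpness of the rate

**Theorem 4.** *Fix $\eta\in(0,1)$. Let $a=a_n\in[0,1]$ satisfy $k(a+\sqrt{k/n})\to\infty$. There are distributions, binary viewpoint hypotheses, and classes with $|\mathcal H|\le4^k+2$ and $A\le a$, such that with high probability every minimizer of (1) satisfies*
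$$C_n(\hat f,g)=0\qquad\text{and}\qquad C(\hat f,g)\ge\frac1{50}\sqrt{\frac kn\Big(a+\sqrt{\frac kn}\Big)}.$$

The condition on $a$ says only that this lower bound is of larger order than $n^{-1/2}$. A gap of order $n^{-1/2}$ already occurs with two hypotheses (Appendix D). Thus (2) is sharp apart from the logarithm in its first term.

In the example with $a=0$, the risk of the same $\hat f$ overfits by at least $0.4\sqrt{k/n}$. The two rates therefore occur side by side.

### 6.2 Necessity of the assumptions

**Theorem 5.** *In each of the following settings, there are well-specified examples with $|\mathcal H|\le2^k+2$ in which, with high probability, $C-C_n\ge c\sqrt{k/n}$ at the stated minimizers. The constant $c>0$ depends only on $\eta$.*

*(i) $\eta\in(0,1)$, and (1) is minimized over $\mathcal H$ instead of $\mathcal F$. The bound holds for every minimizer.*

*(ii) $\eta\in(0,1)$, and $g(x)$ is replaced by a random attribute $v\in\{-1,1\}$ observed with each sample. Here $\mathcal H$ contains all classifiers on $X$, and the bound holds for every minimizer.*

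*(iii) $\eta\ge1$. The bound holds for some minimizer.*

Setting (i) is the unrelaxed $+1/{-1}$ form of NERM. Fukuchi & Sakuma suggest that convexity matters for generalization neutrality, although the proof of Theorem 1 does not use it. Theorems 3 and 5(i) show that it changes the exponent.

## 7 Conclusion

We determined the worst-case neutrality gap of convex NERM over mixtures of binary classifiers. (1) For a well-specified class, the complexity term is $(d/n)^{3/4}$. (2) Approximation error adds $\sqrt{Ad/n}$, and both terms are attained. (3) The improvement requires convexity and a viewpoint that is a function of the input.

The proof uses binary base classifiers, so it does not cover the neutral SVM with unbounded linear scores. That case remains open, as does the best dependence of $K$ on $1-\eta$.

## A Proof of Proposition 1

The objective of (1) equals $1-\min_{|\mu|\le\eta}P_n((y-\mu g)f)$. By the minimax theorem, its minimum is $1-G_n(\hat\mu)$. The objective at $f$ therefore exceeds the minimum by
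$$\mathcal E_{n,\hat\mu g}(f)+\big(\eta|P_n(gf)|-\hat\mu P_n(gf)\big).$$
Both terms are nonnegative, and the second is at least $(\eta-|\hat\mu|)C_n(f,g)$. ∎

## B Proof of Theorem 2

We bound the neutrality gap of a draw from a Gibbs measure that is tilted toward large gaps. A comparison of partition functions then transfers the bound to every hypothesis.

### B.1 Setup

The claim is trivial if $\varepsilon>1$, so assume $\varepsilon\le1$. Then $5$ is a regret level, so we may also assume $\rho\le5$. Put $\lambda=\sqrt{\ell/n}\le1$, and note that $1/n\le\varepsilon^2\le\varepsilon\sqrt\rho\le\rho$.

Write $\mathcal E=\mathcal E_\tau$, and let $h^*=\operatorname{sgn}(r-\tau)$, with value $1$ at ties. For binary $h$, we have $\mathcal E(h)=2P(|r-\tau|\mathbf 1\{h\ne h^*\})\le4$. Splitting according to whether $|r-\tau|<\varepsilon^2/\rho$ gives
$$\varepsilon^2P(h\ne h^*)\le\rho^2+\rho\,\mathcal E(h).\tag{3}$$

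Let $S$ be a Poisson process of points $\xi=(x,y)$ with intensity $nP$. Put $P_Su=n^{-1}\sum_{\xi\in S}u(\xi)$ and $\nu=P_S-P$. When $u$ is random, $Pu$ and $\nu u$ integrate over $\xi$ only.

We use two standard facts. The Mecke equation [11, Theorem 4.1] states that, for integrable $F$,
$$\mathbb E\sum_{\xi\in S}F(\xi,S)=n\,\mathbb E\int F(\xi,S+\xi)\,dP(\xi).\tag{4}$$
For bounded nonrandom $u$, the formula $\ln\mathbb Ee^{n\nu u}=nP(e^u-1-u)$ gives Bernstein's inequality:
$$\Pr\Big(|\nu u|>\sqrt{2tPu^2/n}+t\|u\|_\infty/(3n)\Big)\le2e^{-t}.\tag{5}$$

Let $\beta=1/20$ and $\gamma=(1-\eta)/2$, and fix $s\in(0,\gamma]$. Define
$$w=y-\tau+sg,\qquad \bar w=-y-\tau+sg,\qquad \omega=1-w\,\frac{P[w\mid x]}{P[w^2\mid x]}.$$
Both $|w|$ and $|\bar w|$ lie in $[\gamma,2]$. Moreover, $P[\omega w\mid x]=0$, and $w\bar w$ is a function of $x$ alone. Hence
$$|1-\omega|\le K(|r-\tau|+s),\qquad P[\omega/\bar w\mid x]=0.\tag{6}$$

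The Gibbs measure on $\mathcal H$ is $\pi_S(h)=Z^{-1}e^{\beta nH_S(h)}$, where $Z$ is the normalizing sum and
$$H_S(h)=P_S((y-\tau)h)+s\,\nu(gh)=P((r-\tau)h)+\nu(wh).\tag{7}$$
Given $S$, draw $\mathsf h$ from $\pi_S$, and let $V=\nu(g\mathsf h)$. Probabilities and expectations now refer to the pair $(S,\mathsf h)$. Define
$$p(x)=\pi_S\{h:h(x)\ne\mathsf h(x)\},$$
$$\Lambda_x(t)=\frac{e^{\beta t\mathsf h(x)}}{\sum_h\pi_S(h)e^{\beta th(x)}}=\frac1{1-p(x)\big(1-e^{-2\beta t\mathsf h(x)}\big)},$$
$$Q(\xi)=\int_0^1\Lambda_x(t\bar w)\,dt,\qquad Q^+(\xi)=\int_0^1\Lambda_x(t\bar w+w)\,dt.$$
The functions $\omega$, $Q$ and $Q^+$ are bounded by $K$.

### B.2 Two identities

**Lemma 1.** *Let $\varphi$ be bounded, and put $\Phi=\varphi(V)$ and $\Phi_x=\varphi(V+g(x)\mathsf h(x)/n)$. For bounded nonrandom functions $t(\xi)$ and $u_h(\xi)$, $h\in\mathcal H$,*
$$\mathbb E\big[\Phi\,P_S(u_{\mathsf h}\Lambda_x(t))\big]=\mathbb E\big[P(\Phi_x\,u_{\mathsf h}\Lambda_x(t+w))\big].\tag{8}$$
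*Furthermore, for every value of $(S,\mathsf h)$,*
$$P[\omega(Q^+-Q)\mid x]=0.\tag{9}$$

*Proof.* Write $\Lambda_x(t;h,S)$ to show the dependence on the draw and the sample. Adding $\xi$ to $S$ multiplies the Gibbs weight of each $h$ by $e^{\beta w(\xi)h(x)}$. Thus
$$\pi_{S+\xi}(h)\,\Lambda_x(t;h,S+\xi)=\frac{\pi_S(h)e^{\beta(t+w)h(x)}}{\sum_{h'}\pi_S(h')e^{\beta(t+w)h'(x)}}=\pi_S(h)\,\Lambda_x(t+w;h,S).$$
Adding $\xi$ also adds $g(x)h(x)/n$ to $\nu(gh)$. Write the left side of (8) as a sum over $h$ with weights $\pi_S(h)$, and apply (4). This proves (8).

Let $\Gamma_x$ be an antiderivative of $\Lambda_x$. Then
$$Q^+-Q=\frac{\Gamma_x(w+\bar w)-\Gamma_x(w)-\Gamma_x(\bar w)+\Gamma_x(0)}{\bar w}.$$
Changing the label exchanges $w$ and $\bar w$, so the numerator does not depend on $y$. Now (9) follows from (6). ∎

### B.3 Uniform estimates

**Lemma 2.** *Outside an event of probability at most $Ke^{-14\ell}$, the following hold:*

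*(a) $P(|r-\tau|\,p)\le K\rho$;*

*(b) $|\nu((y-r)\mathsf h)|\le K(\lambda+\rho)$;*

*(c) $|\nu(g\mathsf h(1-\omega))|\le K(\lambda+\varepsilon\sqrt\rho+s\rho)$;*

*(d) $|\nu(g\mathsf h\omega(Q-1))|\le K(\varepsilon\sqrt{Pp}+\varepsilon^2)$.*

*Proof.* (a) Apply (5) with $t=14d$ to $w(h-h^*)$ for each $h\in\mathcal H$. By (3), outside an event of the permitted probability,
$$|\nu(w(h-h^*))|\le K\big(\sqrt{\rho^2+\rho\mathcal E(h)}+\varepsilon^2\big)\le\tfrac12\mathcal E(h)+K\rho\qquad\text{for all }h.$$
Choose $h_0\in\mathcal H$ with $\mathcal E(h_0)\le\rho$. By (7),
$$\pi_S(h)\le e^{\beta n(H_S(h)-H_S(h_0))}\le e^{\beta n(K\rho-\mathcal E(h)/2)}.$$
Since $n\rho\ge d$, a sufficiently large constant $K'$ gives $\pi_S\{\mathcal E>K'\rho\}\le|\mathcal H|e^{-14d}\le e^{-14\ell}$. Therefore $\sum_h\pi_S(h)\mathcal E(h)\le K\rho$. Outside a further event of probability $e^{-14\ell}$, we also have, using (3),
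$$\mathcal E(\mathsf h)\le K\rho,\qquad \varepsilon\sqrt{P(\mathsf h\ne h^*)}\le K\rho.\tag{10}$$
Part (a) follows from $2P(|r-\tau|p)\le\mathcal E(\mathsf h)+\sum_h\pi_S(h)\mathcal E(h)$.

(b), (c) Split $\mathsf h=h^*+(\mathsf h-h^*)$. By (5) with $t=14\ell$, the two terms containing only $h^*$ are at most $K\lambda$. Next apply (5) with $t=14d$ to $(y-r)(h-h^*)$ and $g(1-\omega)(h-h^*)$ for all $h\in\mathcal H$. By (6), their second moments are at most
$$KP(h\ne h^*)\qquad\text{and}\qquad K\big(\mathcal E(h)+s^2P(h\ne h^*)\big),$$
respectively. Substituting (10) proves both claims.

(d) For $|t|\le2$, we have $|1-e^{\pm2\beta t}|\le1/4$. Expanding $\Lambda_x$ as a geometric series gives the uniformly convergent expansion
$$Q-1=\sum_{j\ge1}c_{j,\mathsf h}\,p^j,\qquad c_{j,h}(\xi)=\int_0^1\big(1-e^{-2\beta t\bar wh(x)}\big)^j\,dt.$$
The functions $c_{j,h}$ are nonrandom and bounded by $4^{-j}$. For $h,h_1,\dots,h_j\in\mathcal H$, let
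$$u_{h,h_1,\dots,h_j}=gh\,\omega\,c_{j,h}\prod_{i=1}^j\mathbf 1\{h_i\ne h\}.$$
Apply (5) to each of these functions with $t=14(j+1)d$. The total failure probability is at most $\sum_j2|\mathcal H|^{j+1}e^{-14(j+1)d}\le Ke^{-14\ell}$. Otherwise, for all tuples,
$$|\nu u_{h,h_1,\dots,h_j}|\le K(j+1)4^{-j}\big(\varepsilon\sqrt{P(h_1\ne h)}+\varepsilon^2\big).$$
The function $g\mathsf h\omega c_{j,\mathsf h}p^j$ is the average of $u_{\mathsf h,h_1,\dots,h_j}$ over independent $h_1,\dots,h_j\sim\pi_S$. By Jensen's inequality, the average of $\sqrt{P(h_1\ne\mathsf h)}$ is at most $\sqrt{Pp}$. Summing over $j$ proves (d). ∎

### B.4 The gap of a Gibbs draw

**Lemma 3.** *For a sufficiently large $K$, we have $\Pr\big(V\ge K(\lambda+\varepsilon\sqrt\rho+s\rho)\big)\le e^{-6\ell}$.*

*Proof.* Let $T$ satisfy $\Pr(V\ge T)\ge e^{-6\ell}$. It suffices to show that $T\le K(\lambda+\varepsilon\sqrt\rho+s\rho)$.

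In Lemma 1, take $\varphi(v)=\exp(-\lambda n(T-v)_+)$. Then
$$0<\Phi\le1,\qquad \mathbb E\Phi\ge e^{-6\ell},\qquad e^{-\lambda}\le\Phi_x/\Phi\le e^\lambda.$$
Write $\widetilde{\mathbb E}U=\mathbb E[\Phi U]/\mathbb E\Phi$. By Jensen's inequality,
$$\lambda n\,\widetilde{\mathbb E}(T-V)_+\le\ln\widetilde{\mathbb E}\Phi^{-1}=-\ln\mathbb E\Phi\le6\ell.$$
Hence
$$T\le\widetilde{\mathbb E}V+6\lambda.\tag{11}$$

Each left side in Lemma 2 is always at most $K(1+|S|/n)$. By Cauchy–Schwarz, the exceptional event contributes at most $Ke^{6\ell}e^{-7\ell}\le K/n$ to its $\widetilde{\mathbb E}$-mean. Thus (a)–(d) remain valid after applying $\widetilde{\mathbb E}$ to both sides.

*Step 1: two Gibbs draws are close.* Apply (8) with $u_h=(y-r)h$ and $t=0$. Since $Pu_h=0$, averaging over the label gives
$$\mathbb E[\Phi\,\nu((y-r)\mathsf h)]=\mathbb E\,P\left(\Phi_x\,\frac{1-r^2}2\int_{-1-\tau+sg}^{1-\tau+sg}\mathsf h(x)\Lambda_x'(t)\,dt\right).$$
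For $|t|\le2$,
$$\mathsf h(x)\Lambda_x'(t)=2\beta\,p(x)\,e^{-2\beta t\mathsf h(x)}\Lambda_x(t)^2\ge p(x)/K.$$
Together with (b), this yields $\widetilde{\mathbb E}P((1-r^2)p)\le K(\lambda+\rho)$. Pointwise, $1-\eta\le(1-r^2)+|r-\tau|$. Using (a), we conclude that
$$\widetilde{\mathbb E}Pp\le K(\lambda+\rho).\tag{12}$$

*Step 2: the main term cancels.* For each $t'\in[0,1]$, apply (8) with $u_h=gh\omega$ and $t=t'\bar w$, and integrate over $t'$. Because $g\mathsf h$ is a function of $x$ alone, (9) gives $P(g\mathsf h\omega Q)=P(g\mathsf h\omega Q^+)$. Therefore
$$\mathbb E[\Phi\,\nu(g\mathsf h\omega Q)]=\mathbb E\,P\big((\Phi_x-\Phi)\,g\mathsf h\omega Q^+\big)\le K\lambda\,\mathbb E\Phi.\tag{13}$$

*Step 3: conclusion.* Decompose
$$V=\nu(g\mathsf h\omega Q)+\nu(g\mathsf h(1-\omega))-\nu(g\mathsf h\omega(Q-1)).$$
By (13), (c), (d), (12) and Jensen's inequality,
$$\widetilde{\mathbb E}V\le K\big(\lambda+\varepsilon\sqrt\rho+s\rho+\varepsilon\sqrt{\lambda+\rho}\big).$$
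Finally, $\varepsilon\sqrt\lambda\le\varepsilon^2+\lambda\le\varepsilon\sqrt\rho+\lambda$. The claim follows from (11). ∎

### B.5 Transfer to all hypotheses

Let $T$ be the level in Lemma 3. By Markov's inequality, with probability at least $1-2e^{-6\ell}$ over $S$, the set $\{h:\nu(gh)<T\}$ has Gibbs measure at least $1/2$. In that case, for every $h\in\mathcal H$,
$$e^{\beta nH_S(h)}\le Z\le2|\mathcal H|\exp\Big(\beta n\Big[\max_{h'\in\mathcal H}P_S((y-\tau)h')+sT\Big]\Big).$$
Let $\mathcal E_S$ be the empirical regret with $P_S$ in place of $P_n$. Taking logarithms gives
$$\nu(gh)\le K\Big(\lambda+\varepsilon\sqrt\rho+s\rho+\frac{\varepsilon^2+\mathcal E_S(h)}s\Big).\tag{14}$$
Both sides are affine in $h$, so (14) extends to $\mathcal F$.

Apply this to $g$ and $-g$, with the same $\tau$, for all $s\in\{\gamma j/n:1\le j\le n\}$. Then condition on $|S|=n$. This event has probability at least $1/(e\sqrt n)$, and given it, $S$ is an i.i.d. sample. The conditional failure probability is at most $4en^{3/2}e^{-6\ell}\le e^{-2\ell}$.

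For a given $f$, put
$$s_0=\gamma\sqrt{\frac{\varepsilon^2+\mathcal E_{n,\tau}(f)}{\rho+\mathcal E_{n,\tau}(f)}}\in\Big[\frac{\gamma}{\sqrt{5n}},\,\gamma\Big].$$
Rounding $s_0$ up to the grid changes it by a bounded factor. Substituting the rounded value into (14) proves the theorem. ∎

## C Proofs of Theorem 3 and Its Corollaries

*Proof of Theorem 3.* Apply Theorem 2 to $\tau=\mu g$ for every multiple $\mu$ of $1/n$ in $[-\eta,\eta]$. The failure probability is at most $(2n+1)e^{-2\ell}\le\delta$. Let $\mu$ be $\hat\mu$ rounded toward zero. By Proposition 1, $\mathcal E_{n,\mu g}(\hat f)\le\zeta+2/n$. Since $|C-C_n|\le|(P_n-P)(g\hat f)|$, the first claim follows. Taking $\rho=A+\varepsilon$ gives (2). ∎

*Proof of Corollary 1.* By Hoeffding's inequality, with probability at least $1-\delta$, both $|(P_n-P)(yh)|$ and $|(P_n-P)(gh)|$ are at most $\sqrt2\,\varepsilon$ for all $h\in\mathcal H$. On $[-\eta,\eta]$, we then have
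$$G-A-2\sqrt2\,\varepsilon\le G_n\le G+2\sqrt2\,\varepsilon.$$
The assumption on $\kappa$ forces $|\hat\mu|<\eta$. By Proposition 1, all minimizers of (1) have $C_n=0$, so the two problems have the same solutions. Now apply Theorem 3. ∎

*Proof of Corollary 2.* (i) By Haussler's packing bound [9], $\mathcal H$ has a $(1/n)$-net $\mathcal H_0\subset\mathcal H$ for the distance $P(h\ne h')$, of size at most $e(d_{\rm VC}+1)(2en)^{d_{\rm VC}}$. Apply the relative VC inequality [3, Theorem 5.1] and Sauer's lemma to the sets $\{h\ne h'\}$. With probability at least $1-\delta$,
$$P_n(h\ne h')\le2P(h\ne h')+Kd/n\qquad\text{for all }h,h'\in\mathcal H.$$
Rounding each component of $\hat f$ to the net thus moves it by at most $Kd/n$ in both $L^1(P)$ and $L^1(P_n)$. The result is a $(Kd/n)$-minimizer over the convex hull of $\mathcal H_0$. The approximation error of $\mathcal H_0$ is at most $A+4/n$. Theorem 3 for $\mathcal H_0$ now gives the claim.

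(ii) The minimax argument of Appendix A gives $\hat\mu\in M$ for which $\hat f$ has empirical regret at most $d/n$. Round each coordinate of $\hat\mu$ toward zero to a multiple of $1/n$. The result stays in the $\ell_1$ ball, and the regret increases by at most $2J/n\le2d/n$. Apply Theorem 2 to every such grid point and every $g_j$. The failure probability is at most $J(2n+1)^Je^{-2\ell}\le\delta$. ∎

## D Proof of Theorem 4

Put $\theta=\sqrt{k/n}$ and $m=\sqrt{nk}$, and let $\operatorname{sign}(0)=0$. The examples use $g\equiv1$. To obtain a balanced viewpoint instead, append an independent fair sign to the input, let $g$ be that sign, and multiply the labels and hypotheses by it. This changes none of the quantities below.

**Lemma 4.** *Let $I_1,\dots,I_k\subset X$ be disjoint sets of equal probability. Let $z$ be a function of one observation, with $|z|\le2$, that has the same conditional law on each $I_j$. Put $Z_j=\sum_iz_i\mathbf 1\{x_i\in I_j\}$. If $k\to\infty$ and $\sigma^2=nP(z^2\mathbf 1_{I_1})\to\infty$, then*
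$$\sum_j|Z_j-\mathbb EZ_j|=\big(\sqrt{2/\pi}+o_p(1)\big)k\sigma.$$

*Proof.* The variance of $Z_j$ lies between $(1-1/k)\sigma^2$ and $\sigma^2$. The Lindeberg central limit theorem and uniform integrability give $\mathbb E|Z_j-\mathbb EZ_j|\sim\sqrt{2/\pi}\,\sigma$. By the Efron–Stein inequality, the sum has variance $O(k\sigma^2)$. ∎

**Construction.** Let $q=\max(a/4,\theta/25)\le1/4$. The input space has two parts, $X_0$ and $X_1$, each consisting of $k$ pairs of points $(j,\pm)$. The part $X_0$ has mass $1-q$, spread uniformly, and its labels are fair signs. The part $X_1$ has mass $q$, spread uniformly, and its labels are $+1$.

For $u,u'\in\{-1,1\}^k$, let $h_{u,u'}(j,\pm)$ equal $\pm u_j$ on $X_0$ and $\pm u'_j$ on $X_1$. Each of these hypotheses has $Ph_{u,u'}=0$. Add two hypotheses $h^+$ and $h^-$, equal to $+1$ and $-1$ on $X_0$. On $X_1$, define both as follows:

- If $q=\theta/25$, they equal $+1$. They are then the Bayes classifiers, so $A=0$.
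- Otherwise, they take the value $\pm1$ at $(j,\pm)$. Then $A\le2q\le a$.

In both cases, $|Ph^\pm|\ge1/2$.

**Sample statistics.** For pair $j$ of $X_0$, let $D_j$ be the number of samples at $(j,+)$ minus the number at $(j,-)$. Let $Y_j$ be the corresponding difference of label sums. Let $D'_j$ be the count difference for pair $j$ of $X_1$, and put $B=\sum_j|D'_j|$. With $L_\mu(h)=nP_n((y-\mu)h)$, we have
$$L_\mu(h_{u,u'})=\sum_ju_j(Y_j-\mu D_j)+(1-\mu)\sum_ju'_jD'_j.$$
By Lemma 4, with high probability,
$$0.6m\le\sum_j|Y_j|\le m,\qquad\sum_j|D_j|\le m,\qquad0.7\sqrt q\,m\le B\le m.$$

The label sum on $X_0$ is $O_p(\sqrt n)=o_p(m)$. The sum of $h^\pm$ over the samples in $X_1$ is $(1/25+o_p(1))m$ in the first case and $o_p(m)$ in the second. Let $N_0$ be the number of samples in $X_0$. With high probability, $N_0\ge0.7n$ and
$$|L_\mu(h^\pm)\pm\mu N_0|\le0.1m\qquad\text{for all }|\mu|\le\eta.\tag{15}$$

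**The multiplier.** These estimates give
$$0.7n|\hat\mu|-0.1m\le nG_n(\hat\mu)\le nG_n(0)\le2m,$$
so $|\hat\mu|\le3\theta<\eta$ for large $n$. By Proposition 1, every minimizer $\hat f$ has $P_n\hat f=0$ and is a mixture of maximizers of $L_{\hat\mu}$.

Also, $nG_n(\hat\mu)\ge0.6m-3\theta m\ge0.5m$, whereas $L_{\hat\mu}(h^+)+L_{\hat\mu}(h^-)\le0.2m$ by (15). At most one of $h^\pm$ is therefore a maximizer.

**The other maximizers.** If $h_{u,u'}$ is a maximizer, then $\sum_ju'_jD'_j=B$. Moreover, $u_j=\operatorname{sign}(Y_j)$ unless $|Y_j|\le3\theta|D_j|$. Thus
$$\Big|\sum_ju_jD_j\Big|\le\Big|\sum_j\operatorname{sign}(Y_j)D_j\Big|+2\sum_j|D_j|\,\mathbf 1\{|Y_j|\le3\theta|D_j|\}.\tag{16}$$

Let $n_j$ be the number of samples in pair $j$ of $X_0$. Then $\mathbb E[D_j^2\mid n_j]=n_j$. Given the inputs, the $Y_j$ are independent sums of $n_j$ fair signs. The first term on the right of (16) therefore has second moment at most $n$.

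For $n_j\ge1$, the conditional probability that $|Y_j|\le t$ is at most $(t+1)/\sqrt{n_j}$. Each summand in the second term thus has expectation at most $3\theta\,\mathbb E\sqrt{n_j}+1\le4$.

The right side of (16) is consequently $O_p(\sqrt n+k)$. This is $o_p(B)$, because $qk\to\infty$ and $qn/k\to\infty$. With high probability, every maximizer $h_{u,u'}$ then satisfies $P_nh_{u,u'}\ge B/(2n)$.

**The gap.** Let $\alpha$ be the total weight of $h^\pm$ in $\hat f$. From
$$0=P_n\hat f\ge(1-\alpha)\frac B{2n}-\alpha$$
and $B\le n$, we obtain $\alpha\ge B/(3n)$. Only one of $h^\pm$ occurs in the mixture, and all other components have population mean zero. Hence
$$C(\hat f,g)\ge\frac\alpha2\ge\frac{0.7}6\,\theta\sqrt q\ge\frac1{50}\,\theta\sqrt{a+\theta},$$
where the last step uses $a+\theta\le29q$. ∎

We also verify the two remarks after Theorem 4. When $a=0$, we have $P_n(y\hat f)=G_n(\hat\mu)\ge\theta/2$ and $P(y\hat f)\le q=\theta/25$. The risk therefore overfits by at least $0.4\theta$.

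For the term $n^{-1/2}$, let $X_0$ and $X_1$ be single points, let $q=1/4$, and keep only the two Bayes classifiers. With high probability, the minimizer equals $1$ on $X_1$ and $-(n-N_0)/N_0$ on $X_0$. Then $C_n=0$ and $C=|1-3n/(4N_0)|$, which is of order $n^{-1/2}$.

## E Proof of Theorem 5

We keep the notation of Appendix D.

*(i)* Replace $X_1$ by a single point of mass $q=\eta\theta/4$, and let all labels be fair signs. Let $h_u$ equal $\pm u_j$ at $(j,\pm)\in X_0$ and $+1$ on $X_1$. The class consists of the $h_u$ and the two constants, so $A=0$.

The constants pay the penalty $\eta$ and have empirical risk $1+o_p(1)$. A fixed $h_u$ has objective $1+o_p(1)$. With high probability, every minimizer is therefore some $h_u$, and $C(h_u,g)=q$.

Put $T=nP_nh_u=\sum_ju_jD_j+(n-N_0)$. Suppose that $|T|>2\max_j|D_j|$, and let $\sigma=\operatorname{sign}(T)$. Flipping one coordinate of $u$ preserves the sign of $T$. Optimality thus gives $u_j(Y_j-\sigma\eta D_j)\ge0$ for all $j$. Hence
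$$-\sigma\eta\sum_ju_jD_j\ge\sum_j|Y_j-\sigma\eta D_j|-\sum_j|Y_j|.$$
By Lemma 4, for either value of $\sigma$, the right side is
$$\Big(\sqrt{2/\pi}\,\big(\sqrt{1+\eta^2}-1\big)+o_p(1)\Big)m,$$
which is at least $0.3\eta^2m$ with high probability. Also, $n-N_0\le0.26\eta m$ with high probability. These bounds give $|T|=\sigma T<0$, a contradiction.

Therefore $|T|\le2(\sum_jD_j^2)^{1/2}=O_p(\sqrt n)$. It follows that $C-C_n=(\eta/4-o_p(1))\theta$.

*(ii)* Let $x$ be uniform on $k$ points, and let $y$ be an independent fair sign. Independently, set $v=y$ with probability $31/32$, and set $v=1$ otherwise. Let $\mathcal F=[-1,1]^k$.

Write $Y_j$ and $V_j$ for the sums of $y$ and $v$ over the samples at point $j$, and put $W_j=V_j-Y_j-n/(32k)$. Since $Pv=1/32$ and $P(v-y)^2=1/16$, Lemma 4 gives
$$\sum_j|Y_j|=\big(\sqrt{2/\pi}+o_p(1)\big)m,\qquad\sum_j|W_j|=\big(\tfrac14+o_p(1)\big)\sum_j|Y_j|.$$

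The dual function $\sum_j|Y_j-\mu V_j|$ is at least $|\mu|\,|\sum_jV_j|-\sum_j|Y_j|$. Comparing with $\mu=0$ shows that $\hat\mu=O_p(\theta)$. The argument of Appendix A then gives $\sum_j\hat f_jV_j=0$ for every minimizer, with high probability.

Let $f^0_j=\operatorname{sign}(Y_j)$. Given the inputs, these values are independent and centered, so
$$\sum_jf^0_jV_j=O_p(m+n/\sqrt k)=o_p(n).$$
Mixing $f^0$ with one of the constants, with weight $o_p(1)$, makes it empirically neutral. By optimality, $\sum_j\hat f_jY_j\ge(1-o_p(1))\sum_j|Y_j|$. Finally,
$$0=\sum_j\hat f_jV_j=\sum_j\hat f_jY_j+\sum_j\hat f_jW_j+nP(v\hat f).$$
Thus $|P(v\hat f)|\ge\big(\tfrac34\sqrt{2/\pi}-o_p(1)\big)\theta$, while the empirical neutrality risk is zero.

*(iii)* Let $X=X_0$, and let all labels be $+1$. Take the class consisting of the $h_u$ and the two constants, so $A=0$. The objective $1-P_nf+\eta|P_nf|$ is minimized by every $f$ with $P_nf=0$.

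Choose $u$ with $u_jD_j\ge0$ for all $j$. Then $Ph_u=0$, and Lemma 4 gives $P_nh_u=(\sqrt{2/\pi}+o_p(1))\theta$. The mixture
$$\hat f=\frac{h_u-P_nh_u}{1+P_nh_u}$$
of $h_u$ and $-1$ is a minimizer. It has $C_n=0$ and, with high probability, $C\ge\theta/2$. ∎
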